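\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\inte}{\operatorname{int}}

\title{Surveillance by a Planar Vehicle with a Bounded Sensor:\\ Finite Barriers and Game Value on the Holding Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of kind in which a planar vehicle tries to keep an omnidirectional evader inside a sensor footprint attached to its body. The vehicle's commands form any convex polytope of rigid velocities. The footprint is any compact domain with piecewise analytic boundary and interior angles in $(0,\pi]$. For every evader speed outside an explicit finite set, we prove that the barrier is a finite union of points and Isaacs characteristics, which are segments and involutes of circles. We then compare the two values of the exit time in nonanticipative strategies. Move the boundary of the footprint along its normals by any sufficiently small nonzero distance, and suppose that no corner of the new footprint lies on one of finitely many explicit lines and circles. Then both values are finite outside the holding region, and both are infinite on it, except possibly at its finitely many convex corners. The displacement cannot be omitted: for a convexified Reeds--Shepp car with a circular sensor of one critical range, the two values differ along a whole arc.
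\end{abstract}

\section{Introduction}\label{sec:intro}
A sensor carried by a vehicle covers a region that moves with the vehicle. The first question about such a system is the game of kind: from which relative positions can the vehicle keep an evader in that region forever? These positions form the \emph{holding region}. The part of its boundary inside the footprint is the \emph{barrier}.

The closest work is that of \citet{ruizA}, who solves the game for a Reeds--Shepp pursuer with a conic field of view and an evader that is not faster. When the barrier is present, it consists of two characteristics. The two strategy values of the exit time agree everywhere except at the convex corner where these meet. For a differential-drive pursuer the barrier consists of two segments, and its corner causes no such gap \citep{ruizB}. We ask which features of these solutions hold for all vehicles and sensors.

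Barriers are usually built from the characteristics of \citet{isaacs} and checked one game at a time \citep{dobbie,lewinB,lewinO}. \citet{patsko} build them from families of semipermeable curves for the homicidal chauffeur dynamics. The general theory gives much less. It describes the holding region as a closed set whose boundary is semipermeable in a nonsmooth sense \citep{card96,card97}, and it does not say that Isaacs' construction finds this boundary or stops after finitely many arcs. Finiteness theorems of this type exist for planar systems with one player \citep{sussmann,davydov}. We know of none for a comparable class of games.

The contribution is such a theorem for all vehicles with a convex polytope of commands and all bounded, piecewise analytic footprints with angles in $(0,\pi]$. Finitely many explicit evader speeds are excluded. None is excluded for a Dubins or convexified Reeds--Shepp car whose footprint is bounded by segments and circular arcs. The main results are the following.
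\begin{enumerate}[label=(\roman*)]
\item The barrier is a finite union of characteristic arcs and points (Theorem~\ref{thm:barrier}(i)).
\item After any sufficiently small nonzero normal displacement of the footprint's boundary, every barrier curve is attached to one of finitely many explicit points. Every characteristic arc then ends on one of finitely many explicit \emph{singular curves} (Theorem~\ref{thm:barrier}(ii)).
\item If, in addition, no corner of the displaced footprint lies on a singular curve, both strategy values are infinite on the holding region, except possibly at its convex corners (Theorem~\ref{thm:value}).
\item Without the displacement, the values can differ along an arc (Proposition~\ref{prop:disc}).
\end{enumerate}
Thus the confinement of the gap to convex corners, found by \citet{ruizA} in one game, is the typical situation for bounded sensors. Our theorems do not cover unbounded cones. Outside the holding region we show that both values are finite, but we do not compare them.

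Sections~\ref{sec:problem} and~\ref{sec:char} state the game and describe its characteristics. Section~\ref{sec:kind} treats the barrier, Section~\ref{sec:value} the strategy values, and Section~\ref{sec:disc} the circular sensor. Appendices~\ref{app:straight} and~\ref{app:stall} prove Lemmas~\ref{lem:straight} and~\ref{lem:stall}.

\section{Problem formulation}\label{sec:problem}
We work in the pursuer's frame. Let $J$ be the counterclockwise rotation by $\pi/2$, and let $B_\delta$ be the closed disc of radius $\delta$ about the origin. The position $x\in\R^2$ of the evader obeys
\begin{equation}\label{eq:dyn}
\dot x=u+g_a(x),\qquad g_a(x)=b+\omega Jx,\qquad |u|\le\nu,\quad a=(b,\omega)\in\mathcal A .
\end{equation}
Here $\nu>0$, and $\mathcal A\subset\R^3$ is a convex polytope with vertices $(b_i,\omega_i)$ and corresponding fields $g_i$. Put
\[
h(x,n)=\max_i g_i(x)\cdot n .
\]
Since $J$ is skew,
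\begin{equation}\label{eq:line}
g_a(x+\lambda n)\cdot n=g_a(x)\cdot n\qquad(\lambda\in\R).
\end{equation}
A vehicle with forward speed $v$ and turn rate $w$ has $g=(wx_2,\,-v-wx_1)$. In normalized units, the Dubins car has $v=1$, $|w|\le1$, and the differential drive has $|v|+|w|\le1$. The convexified Reeds--Shepp car has $|v|,|w|\le1$. This is the convex hull of the true command set and has the same function $h$.

\paragraph{Footprint and margins.}
A \emph{footprint} is a compact domain $K$ bounded by finitely many disjoint Jordan curves. Each curve is a finite chain of \emph{sides}, which are regular arcs analytic beyond their ends and meet at interior angles in $(0,\pi]$. A \emph{corner} is a junction with angle less than $\pi$. Discs, annuli, convex polygons and convex circular sectors are examples. We write $n_K$ for the inward unit normal of a side.

Fix a small $s_0>0$. For $|s|\le s_0$, move every side inward by the \emph{margin} $s$, and prolong or shorten the sides until they meet again. This gives a footprint $K_s$, with $K_0=K$ and $K_s+B_\delta\subset K_{s-\delta}$. Every point of $\partial K_s$ is touched by a disc outside $K_s$ whose radius does not depend on $s$.

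\paragraph{Payoff and values.}
The payoff is the exit time $t_f=\inf\{t\ge0:x(t)\notin K\}$. Controls are measurable. A strategy maps the opponent's controls to the player's own, and is nonanticipative: inputs that agree almost everywhere on $[0,t]$ give outputs that do so. With $A$ and $B$ ranging over the strategies of the evader and the pursuer,
\[
V_E(x)=\inf_A\sup_a t_f(A[a],a),\qquad V_P(x)=\sup_B\inf_u t_f(u,B[u]).
\]

\paragraph{Discriminating sets.}
A unit vector $n$ is \emph{good} at $x$ if $h(x,n)\ge\nu$. It is an \emph{inner normal} of a closed set $D$ at $x\in D$ if, for some $r>0$, the open disc with centre $x-rn$ and radius $r$ misses $D$. The set $D$ is \emph{discriminating} if all its inner normals are good. We use the following results of \citet{card96}. His leadership and discriminating domains coincide here, because Isaacs' condition holds.
\begin{enumerate}[label=(F\arabic*)]
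\item From any point of a discriminating set, a pursuer strategy keeps the state in that set forever.
\item Given such a point, an evader strategy and $\varepsilon,T>0$, some pursuer control keeps the state within $\varepsilon$ of the set on $[0,T]$.
\item $K$ contains a largest discriminating set $\Hset$. From each point of $K\setminus\Hset$ there are $\varepsilon,T>0$ and an evader strategy that brings the state to distance at least $\varepsilon$ from $K$ by time $T$.
\end{enumerate}
These results hold in any dimension. In space-time, an inner normal $(p_0,p)$ is good if $p_0+h(x,p)\ge\nu|p|$.

Delaying the strategy of (F3) by $\delta$ changes the trajectory by $O(\delta)$, and a delayed strategy can be played against any pursuer strategy. Hence $V_E$ and $V_P$ are finite on $K\setminus\Hset$, and $\Hset=\{V_P=+\infty\}$ is the holding region. We write $\Hset_s$ for the holding region of $K_s$.

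\begin{lemma}[Maximality]\label{lem:max}
\begin{enumerate}[label=(\alph*)]
\item Let $D$ be closed, with $\Hset\subset D\subset K$. If all inner normals of $D$ at points outside $\Hset$ are good, then $D=\Hset$.
\item For compact sets, being discriminating is preserved by adding $B_\delta$, by decreasing intersections, and by passing to a connected component.
\item If $x\in\partial\Hset\cap\inte K$ and $x+rn+B_r\subset\Hset$ for some $r>0$ and unit vector $n$, then $h(x,n)\le\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An inner normal of $D$ at a point of $\Hset$ is an inner normal of $\Hset$. So $D$ is discriminating.

(b) Let $n$ be an inner normal of $D+B_\delta$ at $x$. The nearest point of $D$ to $x$ is $x+\delta n$, and $n$ is an inner normal there. By~\eqref{eq:line}, $n$ is good at $x$.

Next let $n$ be an inner normal at $x$ of a decreasing intersection of sets $D_k$. For small $r$, the point $x$ is the unique nearest point of the intersection to $x-rn$. The nearest points of $D_k$ converge to $x$ and carry good normals converging to $n$.

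Finally, a component is a decreasing intersection of relatively open and closed subsets, and each of these is discriminating.

(c) Suppose that $h(x,n)>\nu$. Translate the disc $x+\frac r2n+B_{r/2}$ by $-\varepsilon n$. For small $\varepsilon$, its points outside $\Hset$ are close to $x$, and its normals there are close to $n$. By (a) it lies in $\Hset$. But $x$ is interior to it.
\end{proof}

\section{Characteristics and singular curves}\label{sec:char}
We describe the curves from which the barrier is made, and the places where they can be joined.

A unit vector $n$ with $h(x,n)=\nu$ is a \emph{root} at $x$. Each point has finitely many roots. A root is \emph{simple} if exactly one $i$ satisfies $g_i(x)\cdot n=\nu$, and $g_i(x)\ne\nu n$ for that $i$. Near a simple root the roots form an analytic vector field, and $h-\nu$ changes sign with nonzero angular derivative.

A \emph{characteristic arc} with command $g_i$ is a piece of a solution of
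\begin{equation}\label{eq:char}
\dot x=g_i(x)-\nu n,\qquad \dot n=\omega_iJn,\qquad g_i(x)\cdot n=h(x,n)=\nu,
\end{equation}
whose velocity does not vanish in its interior. The velocity is orthogonal to $n$. The words \emph{starts} and \emph{ends} refer to the time in~\eqref{eq:char}. If $\omega_i=0$, the arc is a segment. Otherwise it lies on an involute of the circle $|g_i|=\nu$, and its velocity vanishes only at the \emph{cusp}, where it meets that circle perpendicularly.

Away from a cusp, the arc extends analytically. Let $d$ be the signed distance to the extension, with $\nabla d=n$ on the arc. By~\eqref{eq:line},
\begin{equation}\label{eq:dist}
g_i(y)\cdot\nabla d(y)=\nu\qquad\text{near the arc.}
\end{equation}

\paragraph{Exceptional speeds.}
The speed $\nu$ is \emph{exceptional} in three cases:
\begin{enumerate}[label=(E\arabic*)]
\item $\nu=|b_i|$ for a vertex with $\omega_i=0$;
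\item $\nu=|b_i\cdot n|=|b_j\cdot n|$ for a unit vector $n$ and vertices with $\omega_i=\omega_j=0$ and $b_i\ne\pm b_j$;
\item $|g_i\cdot n_K|\equiv\nu$ along a side of $K$, for some $i$.
\end{enumerate}
There are finitely many exceptional speeds. There are none if all $\omega_i\neq0$ and the sides are segments and circular arcs. From now on $\nu$ is fixed and not exceptional.

\paragraph{Singular curves.}
The \emph{singular curves} are
\begin{itemize}
\item the circles $|g_i|=\nu$, for $\omega_i\ne0$;
\item the \emph{tie lines} $x+\R n$, where $|n|=1$ and $g_i(x)\cdot n=g_j(x)\cdot n=\nu$ for some $i\ne j$;
\item the normal lines of the slightly prolonged sides of $K$ at the points where $n_K$ or $-n_K$ is a root.
\end{itemize}

\begin{lemma}[Singular curves]\label{lem:sing}
There are finitely many singular curves. If $n$ is a nonsimple root at $x$, then a singular curve passes through $x$ with tangent direction $n$. The same holds if $x\in\partial K_s$ is not a corner and $n=\pm n_K$ is a root.
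\end{lemma}
\begin{proof}
The tie equations read $b_k\cdot n+\omega_k\mu=\nu$ for $k=i,j$, where $\mu=Jx\cdot n$. If $\omega_i\ne\omega_j$, eliminating $\mu$ gives $\bar b\cdot n=\nu$ for a fixed vector $\bar b$. If $\omega_i=\omega_j\ne0$, then $(b_i-b_j)\cdot n=0$. In both cases there are at most two directions, and each determines $\mu$ and hence the line. The case $\omega_i=\omega_j=0$ is excluded by (E2). Lines of the third kind are finite in number by (E3) and analyticity.

A nonsimple root is a tie or satisfies $g_i(x)=\nu n$. In the latter case $\omega_i\ne0$ by (E1), and $g_i(x)$ is tangent to the circle $|g_i|=\nu$. The last assertion follows from~\eqref{eq:line}.
\end{proof}

Let $P_s$ consist of the corners of $K_s$ and the points of $\partial K_s$ on singular curves. It is finite unless a side of $K_s$ overlaps a singular curve, which happens for at most countably many $s$.

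\section{Game of kind}\label{sec:kind}
We first prove finiteness for almost every margin. We then bound the number of arcs uniformly, and this bound carries the result to every margin.

\subsection{The margin function}
Let $m(x)$ be the largest $s\in[-s_0,s_0]$ with $x\in\Hset_s$, and let $m(x)=-s_0$ if there is none. By Lemma~\ref{lem:max}(b), the maximum is attained and $\Hset_s+B_\delta\subset\Hset_{s-\delta}$. Hence $m$ is $1$-Lipschitz, and $\Hset_s=\{m\ge s\}$ for $s>-s_0$.

Call $s\in(-s_0,s_0)$ \emph{regular} if three conditions hold: $P_s$ is finite, $s$ is not the value of a local extremum of $m$, and each component of $\{m=s\}$ is a point or a Jordan curve. A function has at most countably many local extremal values. For a compactly supported Lipschitz function on the plane, such as $m+s_0$, the third condition holds at almost every level \citep[Theorem~2.5]{abc}. So almost every $s$ is regular. For regular $s$,
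\[
\inte\Hset_s=\{m>s\},\qquad \partial\Hset_s=\{m=s\}.
\]
A \emph{main component} is a component of $\Hset_s$ with nonempty interior.

\begin{lemma}[Main components]\label{lem:comp}
For regular $s$, every main component $C$ is a closed domain bounded by finitely many disjoint Jordan curves.
\end{lemma}
\begin{proof}
Let $\Omega$ be a component of $\R^2\setminus C$. Its boundary is connected, lies in $\{m=s\}$, and separates $\Omega$ from $\inte C$. It is therefore a Jordan curve and a whole component of $\{m=s\}$. Two such sets $\Omega$ cannot share this curve, since $C$ has interior points.

If $\Omega\subset K_s$, Lemma~\ref{lem:max}(a) gives $\Omega\subset\Hset_s$, which is impossible because $C$ is a component. So $\Omega$ contains one of the finitely many components of $\R^2\setminus K_s$.
\end{proof}

A \emph{barrier curve} is the closure of a component of $\partial C\cap\inte K_s$. We orient $\partial C$ with $C$ on its left, and its normals point into $C$.

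\subsection{Local structure of the barrier}
An oriented arc is \emph{$\varepsilon$-straight} if any two of its forward chords make an angle of at most $\varepsilon$.

\begin{lemma}[Straight pieces]\label{lem:straight}
For every $\varepsilon>0$ there are $r,M>0$ with the following property. For every regular $s$ and every main component $C$, each subarc of $\partial C$ of diameter at most $r$ is a chain of at most $M$ $\varepsilon$-straight arcs.
\end{lemma}
The proof is in Appendix~\ref{app:straight}. It follows that $\partial C$ is rectifiable and has one-sided tangents at every point, each the limit of the tangents on its side. So $C$ has an interior angle in $[0,2\pi]$ at each boundary point. We call the point a \emph{convex corner}, \emph{flat}, or a \emph{reflex corner} according as the angle is less than, equal to, or greater than $\pi$. Reflex corners lie in $\inte K_s$.

\begin{proposition}[Local finiteness]\label{prop:local}
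There are $r,M>0$ such that, for every regular $s$, each subarc of a barrier curve of diameter at most $r$ is a chain of at most $M$ characteristic arcs. If such an arc meets a corner of $C$ with a simple root as its normal, it starts at that corner.
\end{proposition}
\begin{proof}
\emph{One-sided normals are roots.} Take a short $\varepsilon$-straight piece of a barrier curve on one side of a point. Near its interior points, $C$ is bounded by a Lipschitz graph. Projecting points outside $C$ onto the graph gives inner normals, where $h\ge\nu$. Projecting points inside $C$ gives discs as in Lemma~\ref{lem:max}(c), where $h\le\nu$. All these normals are within $\varepsilon$ of the one-sided normal. Let $\varepsilon$ and the length of the piece tend to zero.

If a one-sided normal is a simple root, then on that side the curve is orthogonal to the analytic root field. It is therefore a characteristic arc there.

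\emph{Corners.} Let such an arc meet a corner $z$. Let $n$ be its normal and $g_i$ its command, and let $\tau$ be the unit tangent pointing from $z$ along it. Since the root is simple, $g_i(z)\cdot\tau\neq0$.

At a convex corner, the directions of $n+\varepsilon\tau$ with small $\varepsilon>0$ are inner normals, so they are good. At a reflex corner, the directions of $n-\varepsilon\tau$ satisfy $h\le\nu$, by Lemma~\ref{lem:max}(c). Either inequality gives $g_i(z)\cdot\tau>0$. By~\eqref{eq:char}, the arc starts at $z$.

\emph{Counting.} Apply Lemma~\ref{lem:straight} with $\varepsilon=\pi/8$. Decrease $r$ so that a chord of a singular curve of length at most $r$ makes an angle less than $\pi/4$ with that curve at its ends.

Suppose that a straight piece has a nonsimple one-sided normal $n$ at an interior point. By Lemma~\ref{lem:sing}, it meets there a singular curve tangent to $n$. All its chords are within $\pi/8$ of $n^\perp$, so it does not meet that curve again. Each singular curve thus accounts for at most one such point of the piece.

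Between these points all one-sided normals are simple. There the corners are isolated, and the curve between consecutive corners is a characteristic arc. Such an arc would have to start at both ends. So there is at most one corner between consecutive nonsimple points.
\end{proof}

\subsection{Where the barrier is attached}
\begin{proposition}[Anchors]\label{prop:anchor}
For regular $s$, every barrier curve has an endpoint in $P_s$. The region $\Hset_s$ is bounded by finitely many disjoint Jordan curves, each a finite chain of characteristic arcs and arcs of $\partial K_s$.
\end{proposition}
\begin{proof}
Suppose that a barrier curve $\beta\subset\partial C$ has no endpoint in $P_s$. This includes the case of a closed curve inside $\inte K_s$.

Let $z$ be an endpoint. By Lemma~\ref{lem:sing}, all roots at $z$ are simple and $\pm n_K$ are not roots. So $\beta$ reaches $\partial K_s$ transversally, along a characteristic arc with normal $n$ and signed distance $d$. Since $\partial C$ has only two branches at $z$, the set $C$ lies in $K_s\cap\{d\ge0\}$ near $z$. Hence the directions between $n$ and $n_K$ are good at $z$.

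The only root among these directions is $n$, since a root strictly between them would not be simple. By~\eqref{eq:dist} and continuity, the directions between $\nabla d(y)$ and $n_K$ are good at all $y\in\partial K_s$ near $z$.

Now add to $\Hset_s$ a thin collar along $\beta$. Away from the endpoints, use $C+B_\delta$. Near an endpoint, use $K_s\cap\{-\delta\le d\le0\}$. The two descriptions agree where they overlap. For small $\delta$, every new inner normal is good, by Lemma~\ref{lem:max}(b), by~\eqref{eq:dist}, and by the previous paragraph. This contradicts Lemma~\ref{lem:max}(a).

There are therefore at most $2|P_s|$ barrier curves. Each is a finite chain, by Proposition~\ref{prop:local}. A main component without a barrier curve is a component of $K_s$, so there are finitely many main components. A point of any other component of $\Hset_s$ would be a local maximum of $m$ with value $s$, which regularity excludes.
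\end{proof}

\subsection{A uniform bound}
We use the o-minimality of the globally subanalytic sets \citep{vdd}. These sets are closed under first-order definitions and admit finite cell decompositions. In a subanalytic family, the finite members have bounded cardinality. A subanalytic subset of the line is a finite union of points and intervals. In particular, $|P_s|$ is bounded over the regular margins.

\begin{proposition}[Uniform bound]\label{prop:uniform}
There is $M'$ such that, for every regular $s$, the barrier curves consist of at most $M'$ characteristic arcs.
\end{proposition}
\begin{proof}
Suppose not. The number of barrier curves is bounded. Cut each one into consecutive subarcs of diameter $r$ and a remainder, and apply Proposition~\ref{prop:local}. For suitable margins, we obtain arbitrarily many nonoverlapping characteristic arcs of length $r/M$.

Such arcs form a compact family. So there is a sequence of margins, and for each of them two nonoverlapping arcs with the same command $g_i$, such that both arcs converge with their normals to one arc $\gamma$ with normal $n$. Shorten them so that $\gamma$ has no cusp and has diameter less than $r/2$.

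\emph{An opposite branch.} The two arcs are the long sides of a thin curved rectangle. After a further shortening, the rectangle lies in $\inte K_s$. Otherwise one of the exterior discs of $K_s$ would cross a long side.

The region $\Hset_s$ lies on the same side of both arcs. Hence a branch of $\partial\Hset_s$ with the opposite orientation runs between them, from one short side to the other. It consists of at most $M$ characteristic arcs. Along a subsequence, one of these, with command $g_j$, converges to a nondegenerate subarc of $\gamma$ with normal $-n$. On that subarc,
\[
g_i\cdot n=\nu=-g_j\cdot n .
\]
If $\omega_i\ne0$, the subarc is an involute tangent to the rigid field $g_i+g_j$. The orbits of a nonzero rigid field are circles or lines, so $g_j=-g_i$. If $\omega_i=0$, the subarc is straight, so $\omega_j=0$. Since (E2) is excluded, again $g_j=-g_i$.

\emph{A bridge.} At an interior point $y$ of the subarc we have $|g_i(y)|>\nu$. Put $n'=g_i(y)/|g_i(y)|$, so that $n'\ne\pm n$. Both $n'$ and $-n'$ are good near $y$.

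The line through $y$ orthogonal to $n'$ is transversal to $\gamma$. Its segment between the two long sides lies in $K_s$, has both ends in $\Hset_s$, and contains points outside $\Hset_s$. Its only inner normals away from the ends are $\pm n'$. Adding it to $\Hset_s$ contradicts Lemma~\ref{lem:max}(a).
\end{proof}

\begin{theorem}[Finite barrier]\label{thm:barrier}
Let $\mathcal A$ be a convex polytope, $K$ a footprint and $\nu$ a nonexceptional speed.
\begin{enumerate}[label=(\roman*)]
\item The margin function $m$ is subanalytic. For every $|s|<s_0$, and in particular for $K$ itself, the barrier $\partial\Hset_s\cap\inte K_s$ is a finite union of characteristic arcs and points.
\item All but finitely many margins are regular. For these, $\Hset_s$ is bounded by finitely many disjoint Jordan curves, and every barrier curve has an endpoint in the finite set $P_s$. Every maximal characteristic arc of a barrier curve ends on a singular curve.
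\end{enumerate}
\end{theorem}
\begin{proof}
(i) The characteristic arcs in $K_{-s_0}$ depend analytically on bounded initial data and have bounded duration. They therefore form a globally subanalytic family. So do the unions of $\partial K_s$ with $M'$ such arcs.

Take a cell decomposition compatible with this last family. The unions of cells in its fibres form a subanalytic family $\mathcal F$ of plane sets. By Proposition~\ref{prop:uniform}, $\mathcal F$ contains $\Hset_s$ for every regular $s$. Being closed and discriminating is a first-order condition, so
\[
S=\{(x,s):\ x\in D\subset K_s\text{ for some closed discriminating }D\in\mathcal F\}
\]
is subanalytic. Its slice at $s$ is contained in $\Hset_s$, with equality for regular $s$. The regular margins are dense, so $m(x)=\sup\{s:(x,s)\in S\}$ wherever $m(x)>-s_0$. Thus $m$ is subanalytic.

Now fix any $|s|<s_0$ and take regular $s_k\uparrow s$. Along a subsequence, their barriers converge to a union $\Gamma$ of at most $M'$ characteristic arcs and points. Let $x\in\partial\Hset_s\cap\inte K_s$, and take $y\notin\Hset_s$ close to $x$. For large $k$ we have $y\notin\Hset_{s_k}$ and $x\in\Hset_{s_k}$, so the segment $xy$ meets the barrier of $\Hset_{s_k}$. Hence $x\in\Gamma$. A subanalytic subset of $\Gamma$ is a finite union of subarcs and points.

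(ii) By Proposition~\ref{prop:anchor}, the third condition of regularity may be replaced by the requirement that every point of $\{m=s\}$ have exactly two half-branches. The nonregular margins therefore form a subanalytic set. It has measure zero, so it is finite.

Let a maximal characteristic arc end at $z$. If $z$ is a corner, its root there is nonsimple, by Proposition~\ref{prop:local}. If $z$ is flat and lies in $\inte K_s$, the root is nonsimple because the arc does not continue. If $z$ is flat and lies on $\partial K_s$, then $n_K$ is a root. In each case Lemma~\ref{lem:sing} applies.
\end{proof}

\section{Strategy values on the holding region}\label{sec:value}
On $\Hset_s$ we have $V_P=+\infty$. We show that an evader who reacts to the pursuer's control can obtain a finite value only at a convex corner.

Call a regular margin $s$ \emph{generic} if
\begin{enumerate}[label=(G\arabic*)]
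\item no point of $\partial\Hset_s$ lies on two distinct singular curves;
\item at each point of $\partial\Hset_s$ on a singular curve, the restriction of $m$ to that curve has a nonzero derivative.
\end{enumerate}
Distinct singular curves meet in finitely many points, and the restrictions of $m$ are subanalytic functions of one variable. So all but finitely many margins are generic. The \emph{edges} of $\partial\Hset_s$ are its maximal characteristic arcs and its arcs on $\partial K_s$.

\begin{lemma}[Junctions]\label{lem:junction}
Let $s$ be generic, suppose that no corner of $K_s$ lies on a singular curve, and let $z\in\partial\Hset_s$.
\begin{enumerate}[label=(\alph*)]
\item If $z$ is flat, then $\partial\Hset_s$ is $C^{1,1}$ near $z$.
\item If $z$ is a reflex corner, one of its two edges has a simple root at $z$.
\item Let a characteristic arc end at a convex corner $z$. Then the angle at $z$ is positive, and the arc has no cusp there. The other edge, with normal $n_2$, either lies on $\partial K_s$ and has $h(z,n_2)>\nu$, or is a characteristic arc with a simple root, in which case $z\in\inte K_s$.
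\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $z$ lies on a singular curve. By (G2) and the Lipschitz bound on $m$, the region $\Hset_s$ contains an open sector at $z$ about one tangent direction of that curve. Its complement contains a sector about the opposite direction. So the angle at $z$ is neither $0$ nor $2\pi$.

(a) It suffices to exclude a cusp at $z$. At a cusp, $z$ lies on a circle $|g_i|=\nu$. If the other edge lay on $\partial K_s$ or had a different command, $z$ would also lie on a singular line, contrary to (G1). So both edges have command $g_i$. Both lie in $\{|g_i|\ge\nu\}$ and are perpendicular to the circle, so they leave $z$ in the same direction. This is not a flat point.

(b) If both roots were nonsimple, they would be tangent to the same singular curve, by (G1). The angle would then be $2\pi$.

(c) Let $n_1$ be the normal of the ending arc. By Proposition~\ref{prop:local} it is nonsimple, so $z$ lies on a singular curve $\Sigma$ tangent to $n_1$. Thus the angle is positive and $n_2\ne\pm n_1$. By (G1) and Lemma~\ref{lem:sing}, $n_2$ is a simple root if the other edge is a characteristic, and is not a root if that edge lies on $\partial K_s$.

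If the ending arc had a cusp at $z$, there would be no tie, by (G1). Then $h(z,n)=\nu\,n_1\cdot n<\nu$ for $n\neq n_1$ close to $n_1$. Some of these directions are inner normals, a contradiction.

Finally, suppose that both edges are characteristics and $z\in\partial K_s$. By hypothesis, $z$ is not a corner of $K_s$. The function $m-s$ is at most the signed distance to $\partial K_s$, with equality at $z$. So the derivative of $m$ along $\Sigma$ in the direction $n_1$ is $n_K\cdot n_1$.

The sector contained in $\Hset_s$ is the one about $n_1$, so $n_1\cdot n_2>0$. Since $m$ is $1$-Lipschitz and equals $s$ on the second edge, the same derivative is at most $n_2\cdot n_1$. But $n_K$ is an inner normal at $z$, so it lies between $n_1$ and $n_2$. This forces $n_K=n_2$. Then $n_K$ is a root, and $z$ lies on a second singular curve, contrary to (G1).
\end{proof}

The next lemma shows that the pursuer need not defend the corner in (c) exactly. It can give ground there at an arbitrarily slow rate. One instance is the divergence of the escape time at the barrier in \citet{ruizB}.

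\begin{lemma}[Stalling]\label{lem:stall}
In the situation of Lemma~\ref{lem:junction}(c), let $T>0$. Let $x\ne z$ be a point of the ending arc sufficiently close to $z$. Then, against every evader strategy, some pursuer control keeps the state starting from $x$ in $K_s$ on $[0,T]$.
\end{lemma}
The proof is in Appendix~\ref{app:stall}.

\begin{theorem}[Value on the holding region]\label{thm:value}
Let $\mathcal A$ be a convex polytope, $K$ a footprint and $\nu$ a nonexceptional speed. Let $s$ be a generic margin, as all but finitely many are, and suppose that no corner of $K_s$ lies on a singular curve. In the game with footprint $K_s$, both values are finite outside $\Hset_s$, and
\[
V_E=V_P=+\infty\quad\text{on }\Hset_s\setminus N,
\]
where $N$ is the finite set of convex corners of $\Hset_s$.
\end{theorem}
\begin{proof}
Only the assertion $V_E=+\infty$ remains to be proved. Fix an evader strategy and a horizon $T$. We build a pursuer control in stages, each starting in $\Hset_s\setminus N$. Once the control is fixed up to some time, nonanticipativity turns the remainder of the evader's strategy into a strategy from the current state.

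\emph{Interior points.} If $x\in\inte\Hset_s$, then $\Hset_{m(x)}$ is a compact discriminating subset of $\inte K_s$ containing $x$. By (F2), the pursuer stays in $K_s$ up to time $T$.

\emph{Points inside a characteristic arc.} The pursuer plays the command of the arc. By~\eqref{eq:dist}, $\dot d=\nu+u\cdot\nabla d\ge0$, with equality only for $u=-\nu\nabla d$. Either the state enters $\inte\Hset_s$, and we end the stage at a time when it is there, or it follows the arc to its endpoint. If that endpoint belongs to $N$, we stop shortly before it and finish by Lemma~\ref{lem:stall}. Otherwise the stage ends at the endpoint.

\emph{Points inside an edge on $\partial K_s$.} If $h(x,n_K)>\nu$ and $x\notin N$, a constant command moves the state into $\inte\Hset_s$ at once.

Only finitely many points of $\Hset_s\setminus N$ remain. Each is flat or a reflex corner.

\emph{Flat points.} By Lemma~\ref{lem:junction}(a), the signed distance $d$ to $\partial\Hset_s$, positive inside, is $C^1$ near the point $z$. By~\eqref{eq:line}, $h(y,\nabla d(y))\ge\nu$ there. The inclusion
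\[
\dot c\in\{g_a(c):\ a\in\mathcal A,\ g_a(c)\cdot\nabla d(c)\ge\nu\},\qquad c(0)=z,
\]
is upper semicontinuous with nonempty compact convex values. It has a local solution, generated by a measurable control $a(\cdot)$ \citep{filippov}, and $d(c(t))\ge\nu t$. Rigid motions preserve distances. So under this control every trajectory from $z$ satisfies $|x(t)-c(t)|\le\nu t$, and hence stays in $\Hset_s$.

\emph{Reflex corners.} Take the edge given by Lemma~\ref{lem:junction}(b), and let $d$ be the signed distance to its extension. Near the corner, $\{d\ge0\}\subset\Hset_s$. The command of that edge keeps $d\ge0$.

In the last two cases, let the stage last a fixed time $\delta>0$, so short that the state cannot reach $N$. Any other stage either finishes the construction, leads to an interior point, or leads to one of these two cases. Hence time $T$ is reached after finitely many stages. Since $T$ and the strategy were arbitrary, $V_E=+\infty$.
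\end{proof}

The condition on corners is void when $\partial K$ is $C^1$. In general, a corner of $K_s$ moves along the curve equidistant from its two sides. The condition then fails for infinitely many $s$ only if such a curve overlaps a singular curve.

\section{A Reeds--Shepp pursuer with a circular sensor}\label{sec:disc}
We show that the finitely many excluded margins cannot be dropped from Theorem~\ref{thm:value}. Consider the convexified Reeds--Shepp car, for which
\[
h(x,n)=|n_2|+|Jx\cdot n|.
\]
For a disc, no speed is exceptional, and changing the margin changes the range. So Theorem~\ref{thm:value} applies to all but finitely many ranges in each compact subinterval of $(0,\infty)$.

\begin{proposition}[An arc without value]\label{prop:disc}
Let $0<\nu<1$, $\beta=\arcsin\nu$ and $R=\cos\beta+\nu\beta$. For $K=B_R$, there is a nondegenerate arc on which $V_E<+\infty=V_P$.
\end{proposition}
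\begin{proof}
Put $e(\sigma)=(\cos\sigma,\sin\sigma)$. For $|\sigma|\le\beta$, define
\[
p(\sigma)=1+\int_0^\sigma(\nu-|\sin\lambda|)\,d\lambda,\qquad \gamma=p\,e+p'Je .
\]
Then $p(\beta)=R$ and $p(-\beta)=2-R>0$, and $z=\gamma(0)=(1,\nu)$.

\emph{The pursuer.} We have $\gamma'=(p+p'')Je$. The factor $p+p''$ equals $\nu\sigma$ for $\sigma>0$ and $2+\nu\sigma$ for $\sigma<0$, so it is positive. Hence the modulus and the polar angle of $\gamma$ increase. The curve crosses the positive $x_1$-axis at some $\sigma_1\in(-\beta,0)$, and it reaches $\partial K$ tangentially at $Re(\beta)$.

Let $D$ be the region bounded by $\gamma[\sigma_1,\beta]$, its reflections in the two axes, and the arcs of $\partial K$ where $|x_2|\ge\nu R$. Along $\gamma$ we have $h(\gamma,-e)=|\sin\sigma|+p'=\nu$. On the circular arcs, $h=|n_2|\ge\nu$. The only corners of $D$ lie on the $x_1$-axis and are reflex. So $D$ is discriminating, and $V_P=+\infty$ on $\gamma[\sigma_1,0]$.

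\emph{A straight run.} Let the evader play $u=\nu e(\sigma)$, where $\dot\sigma=-w$ and $\sigma(0)=0$. This is a straight run in the ground frame. Put $\ell=x\cdot e(\sigma)$ and $\Lambda=\ell-p(|\sigma|)$. Then
\[
\dot\ell=\nu-v\sin\sigma\ge\nu-|\sin\sigma|,\qquad\text{so}\quad\dot\Lambda\ge0\quad\text{while }|\sigma|\le\beta .
\]
While $\Lambda>0$ and the state is in $K$, we have $|\sigma|<\beta$ and
\[
R-\ell<\int_{|\sigma|}^\beta(\nu-\sin\lambda)\,d\lambda\le\frac{(\nu-|\sin\sigma|)^2}{\cos\beta}.
\]
Thus $\dot\ell>\sqrt{(R-\ell)\cos\beta}$. From any state with $x_1>1$, the run therefore exits within $T_0=2\sqrt{(R-1)/\cos\beta}$.

\emph{The point $z$.} From $z$ the run starts with $\Lambda=0$. It keeps $\Lambda=0$ on an initial interval only if $(v,w)$ equals $(1,-1)$, or equals $(-1,1)$, almost everywhere on that interval. Against every other control it exits within $T_0$.

Against those two initial commands, the evader plays $u=\nu e(-t/2)$ instead. For $(1,-1)$ this gives $x_1=1+\nu t^3/24+O(t^4)$, and for $(-1,1)$ it gives $x_1=1+2\nu t+O(t^2)$. In both cases $x_1>1$ on a fixed interval $(0,t_0]$. The evader begins the straight run at $t_0$, or earlier when the pursuer first departs from its command.

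The initial choice depends only on the germ of the pursuer's control at $t=0$, so the strategy is nonanticipative. This device is that of \citet{ruizA}; it also appears in \citet{blw}. Hence $V_E(z)\le t_0+T_0$.

\emph{The arc.} Start from $\gamma(\sigma_*)$ with $\sigma_*<0$ small. The evader plays $u=\nu e(\sigma)$ with $\sigma=\sigma_*+t$, until $\sigma=0$. During this time $x\cdot Je$ stays close to $\nu$, and
\[
\frac{d}{dt}\bigl(x\cdot e-p(\sigma)\bigr)=(1+w)\,x\cdot Je+(1+v)|\sin\sigma|\ge0 .
\]
At the end $x_1>1$, unless $(v,w)=(-1,-1)$ almost everywhere. In that case the state has followed $\gamma$ to $z$. Hence $V_E\le|\sigma_*|+t_0+T_0$ at the starting point.
\end{proof}

At this range the point $z$ lies on both a singular circle and a tie line, so (G1) fails.

\section{Conclusion and future work}
For polytopic vehicles, bounded footprints of the class considered here, and nonexceptional speeds, finitely many of Isaacs' characteristics describe the whole barrier. For generic margins, and with the footprint's corners off the singular curves, the information pattern can affect whether the value is infinite only at convex corners of the holding region. At an excluded margin it can do so along a whole arc.

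Three questions remain. We have not determined which convex corners have $V_E<+\infty$. We have not compared the two finite values in the escape region. Finally, several steps use the rigidity identity~\eqref{eq:line}, so general planar dynamics require further arguments, as do unbounded footprints and footprints with reflex corners.

\appendix
\section{Proof of Lemma~\ref{lem:straight}}\label{app:straight}
Fix a point $x_0$ and a margin $s_*\in[-s_0,s_0]$. Let $n$ be a unit vector such that neither $n$ nor $-n$ is a root at $x_0$, or a normal at $x_0$ of a side of $K_{s_*}$. This excludes finitely many directions.

We claim that $x_0$ has a neighbourhood $Q$ with the following property. For regular $s$ near $s_*$, every subarc of $\partial C$ in $Q$ splits into at most three arcs on which $n\cdot x$ is monotone.

We use two facts, valid for $q=\pm n$, near $x_0$, and for $s$ near $s_*$.
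\begin{enumerate}[label=(\arabic*)]
\item If $h(x_0,q)<\nu$, then $C$ has no inner normal close to $q$, because $C$ is discriminating.
\item If $h(x_0,q)>\nu$, then no disc contained in $C$ touches $\partial C$ with inward normal close to $q$. In $\inte K_s$ this is Lemma~\ref{lem:max}(c). On $\partial K_s$, the normal of such a disc must be the normal of a side.
\end{enumerate}

\emph{Opposite signs.} Suppose that $h(x_0,n)>\nu>h(x_0,-n)$; the reverse case is symmetric. At a local maximum of $n\cdot x$ on $\partial C$, an open half-disc above that point misses $\partial C$. It lies outside $C$ or inside $C$, contradicting (1) or (2). So $n\cdot x$ has no local maximum inside the subarc, and two monotone pieces suffice.

\emph{Equal signs.} Let $U=C$ if both values are less than $\nu$. Let $U$ be the closure of the complement of $C$ if both are greater. By (1) or (2), the inner normals of $U$ near $x_0$ stay a fixed angle away from $\pm n$.

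Hence, for a large constant $L$, each of the two sets $\{\pm n+\lambda Jn:|\lambda|\le L\}$ has the following property: for every such inner normal, it contains a vector whose scalar product with that normal is nonnegative. By the proximal criterion for weak invariance \citep[Section~4.2]{clarke}, $U$ is locally viable for each of these two constant velocity sets.

Take orthonormal coordinates $(\xi,\eta)$ centred at $x_0$, with $\eta$ along $n$, and let $Q=(-\rho,\rho)^2$ with $\rho$ small. Then each point of $U\cap Q$ lies on an $L$-Lipschitz graph $\xi=\phi(\eta)$, $|\eta|\le\rho$, contained in $U$.

Let $V$ be a component of $Q\setminus U$, and let $I$ be its range of $\eta$. Each graph misses $V$, so it passes to the left or to the right of $V$. Let $\phi_-$ be the supremum of $-\rho$ and the left graphs. Let $\phi_+$ be the infimum of $\rho$ and the right graphs. The set
\[
\{\eta\in I,\ \phi_-(\eta)<\xi<\phi_+(\eta)\}
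\]
is connected, contains $V$, and misses $U$. So it equals $V$.

At an end of $I$ inside $(-\rho,\rho)$ we have $\phi_-=\phi_+$. Otherwise a point between them would lie in $U$, and its graph would enter $V$. Thus $\partial V\cap Q$ lies in two graphs over $\bar I$ that meet at most at their ends.

A subarc of $\partial C$ in $Q$ has a connected collar on the side away from $U$. It therefore lies in $\partial V$ for a single $V$, and has at most three monotone pieces. This proves the claim.

Now choose finitely many admissible directions $n$ whose orthogonal lines cut the plane into sectors of angle at most $\varepsilon$. On an arc where all the functions $n\cdot x$ are monotone, the forward chords lie in one closed sector, so the arc is $\varepsilon$-straight. Compactness of $K_{-s_0}\times[-s_0,s_0]$ gives uniform constants $r$ and $M$. \qed

\section{Proof of Lemma~\ref{lem:stall}}\label{app:stall}
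Let $n_1$ and $g_1$ be the normal and command of the ending arc at $z$. Let $\tau$ be the unit tangent pointing from $z$ along that arc. Let $d_2$ be the signed distance to the extension of the other edge, so that $\nabla d_2(z)=n_2$.

\emph{Good directions.} The arc ends at $z$ without a cusp, so $g_1(z)\cdot\tau<0$. Let $n'$ be the direction of $n_1-\varepsilon\tau$, with $\varepsilon>0$ small. Then $h(z,n')>\nu$, and all directions from $n'$ through $n_1$ to $n_2$ are good at $z$. This range of directions is shorter than $\pi$.

By Lemma~\ref{lem:junction}(c) and~\eqref{eq:dist}, we can choose small $\eta,r>0$ such that the following hold for $|y-z|\le r$:
\begin{itemize}
\item $n'$ is good at $y$;
\item $\nabla d_2(y)$ is within angle $\eta$ of $n_2$, and its angle with $n'$ lies in $[\eta,\pi-\eta]$;
\item the directions within $\eta$ of $\nabla d_2(y)$, on the side of $n'$, are good at $y$;
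\item $d_2(y)>0$ implies $y\in\inte K_s$.
\end{itemize}

\emph{A moving sector.} Let $x$ be the starting point. Put $\rho=|x-z|$ and $\delta=d_2(x)\in(0,\rho]$. For $0\le t\le T+1$ define
\[
D_t=\{y:\ |y-z|\le r,\ \ d_2(y)\ge\delta,\ \ n'\cdot(y-z)\ge-\rho e^{\kappa t}\}.
\]
Then $x\in D_0$ and $D_t\subset\inte K_s$. We choose $\kappa$ so that the inner normals of this tube are good inside the disc $|y-z|<r$.

On each of the two sides this follows from the list above. Let $y$ be a point where the sides meet. By transversality, $|y-z|\le C_1\rho e^{\kappa t}$, with $C_1$ independent of $\rho$ and $\kappa$. For a unit vector $q=\lambda n'+\lambda'\nabla d_2(y)$ with $\lambda,\lambda'\ge0$, we need
\[
\lambda\kappa\rho e^{\kappa t}+h(y,q)\ge\nu .
\]
If $q$ is within $\eta$ of $\nabla d_2(y)$, it is good at $y$. Otherwise $\lambda\ge\sin\eta$, and $q$ lies between $n'$ and $n_2$. Then
\[
h(y,q)\ge\nu-\omega_*C_1\rho e^{\kappa t},\qquad \omega_*=\max_i|\omega_i| .
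\]
So $\kappa=\omega_*C_1/\sin\eta$ suffices. At $t=0$ the inner normals may have an additional nonnegative time component, which preserves the inequality.

\emph{Closing the tube.} The direction $n_1$ is a positive combination of $n'$ and $n_2$. Hence, for small $r$, the points of the circle $|y-z|=r$ with $d_2\ge0$ and $n'\cdot(y-z)\ge0$ lie strictly on the inner side of the ending arc.

If $\rho e^{\kappa(T+1)}$ is small enough, the same holds for all points of the sets $D_t$ on that circle. These points also have $d_2\ge\delta$. They therefore form a compact subset of $\inte\Hset_s=\{m>s\}$, and lie in the interior of $\Hset_{s'}$ for some $s'>s$.

It follows that
\[
\{(t,y):\ 0\le t\le T+1,\ y\in D_t\cup\Hset_{s'}\}\ \cup\ \{t\ge T+1\}
\]
is a closed discriminating set in space-time. Before time $T+1$, its sections lie in a fixed compact subset of $\inte K_s$. Applying (F2) with a small tolerance proves the lemma. \qed

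\end{document}
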